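# A Smoothing Newton Method for Monotone Weighted Complementarity Problems without a Solvability Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted complementarity problem with a continuously differentiable mapping that is monotone on $\mathbb R^n$, without assuming solvability or feasibility. We add one block of equations to the smoothing system of Jiang and Huang, and keep one linear system and one line search per iteration. The constraint violation of the iterates tends to its global infimum. Every accumulation point solves the nearest solvable problem, in which first the sign constraints and then the weights are changed as little as possible. The whole sequence converges to the least-norm solution of that problem if the original problem is solvable, if the mapping is analytic and the violation has a minimizer, or if the mapping is polynomial. For monotone polynomial problems with rational data and exponents in unary, we also show that one linear program decides solvability, and that the ellipsoid method solves the nearest solvable problem to residual $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

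## 1. Introduction

Given $f:\mathbb R^n\to\mathbb R^n$ and $w\in\mathbb R^n_+$, the weighted complementarity problem (WCP) asks for a pair $(s,t)$ with
$$s\ge0,\qquad t=f(s)\ge0,\qquad s_it_i=w_i\quad(i=1,\dots,n).\tag{1}$$
Its linear version is due to Potra [1], who used it to model Fisher markets. For $w=0$ it is the standard complementarity problem (CP) [2].

Huang [3] showed that a smoothing Newton method for the monotone CP has bounded iterates whenever a solution exists. Jiang and Huang [4] carried this over to (1), using a mixed line search. Their main theorem says that if $f$ is continuously differentiable and monotone and (1) is solvable, then the iterates are bounded and their accumulation points are solutions. Convergence of the whole sequence was obtained by Solodov and Svaiter [5] for the CP, with linear complementarity subproblems, and by Tang and Zhang [6] for the WCP, under additional local conditions. Lee and Wright [7] recently proved superlinear convergence of proximal Newton-like methods under Hölderian error bounds. All these results on convergence of the iterates require a solution to exist.

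Less is known when there is none. The homogeneous method of Andersen and Ye [8] can certify that a monotone CP is infeasible. Correcting inconsistent problems by a least perturbation goes back to Eremin and his school [9], and for monotone operators it leads to Pazy's minimal displacement vector [10] and to the normal problem of Bauschke, Hare, and Moursi [11]. Convergence to corrected solutions has been studied for convex optimization in [12, 13]. In a WCP, however, relaxing the constraints is not enough. For $n=1$, $f\equiv-1$, and $w=1$, the least shift that restores feasibility forces $t=0$, so the weight must change too.

In this paper we assume only the following.

**Assumption 1.** $f$ is continuously differentiable, and $(s-s')^\top(f(s)-f(s'))\ge0$ for all $s,s'\in\mathbb R^n$.

To describe what the method computes, write $z=(s,t)$ and $\pi(z)=(s_1t_1,\dots,s_nt_n)$. Let $\Gamma$ be the graph of $f$, and let $K(\omega)=\{z\ge0:\pi(z)=\omega\}$. For $u\in\mathbb R^{2n}$ and $\omega\in\mathbb R^n_+$, consider
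$$\mathrm{WCP}(u,\omega):\qquad\text{find }z\in\Gamma\text{ with }z+u\in K(\omega).$$
Problem (1) is $\mathrm{WCP}(0,w)$. Define the violation and the set of feasible shifts by
$$V(s)=\operatorname{dist}\big((s,f(s)),\mathbb R^{2n}_+\big),\qquad D=\mathbb R^{2n}_+-\Gamma.$$
Theorem 1 shows that the closure $\overline D$ has a unique shortest vector $u^*$. Thus $\inf V=\|u^*\|$, and $\mathcal F=\{z\in\Gamma:z+u^*\ge0\}$ consists of the points $(s,f(s))$ at which $V$ is minimal. Put
$$\mathcal I=\{i:\pi_i(z+u^*)>0\text{ for some }z\in\mathcal F\},\qquad w_i^*=\begin{cases}w_i,&i\in\mathcal I,\\0,&i\notin\mathcal I.\end{cases}$$
We call $\mathrm{WCP}(u^*,w^*)$ the *corrected problem* and denote its solution set by $\mathcal S$. If $\mathcal S\ne\emptyset$, it is the nearest solvable problem: among solvable problems $\mathrm{WCP}(u,\omega)$, it alone minimizes first $\|u\|$ and then $\|\omega-w\|$. If (1) is solvable, the corrected problem is (1) itself.

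Under Assumption 1, our method drives the generally nonconvex function $V$ to its infimum, and all accumulation points lie in $\mathcal S$. The whole sequence converges to the least-norm point of $\mathcal S$ in each of these cases:

1. $\mathrm{WCP}(u^*,w)$ is solvable, which includes the setting of [4];
2. $f$ is real analytic on $\mathbb R^n$ and $V$ has a minimizer;
3. $f$ is polynomial, with no further condition.

The method needs to know neither $u^*$, nor $\mathcal I$, nor which case holds.

Cases 2 and 3 rest on an existence theorem that extends the solvability of feasible monotone linear CPs [2] to weights and to analytic mappings. Global monotonicity matters here, since Megiddo [14] gave a feasible unsolvable polynomial CP that is monotone on the orthant. Analogous facts for convex optimization are due to Rockafellar [15] and to Belousov and Klatte [16], and our recession argument is in the manner of Auslender [17]. Finally, we show that monotone polynomial WCPs can be solved approximately in polynomial time. Slot, Steurer, and Wiedmer [18] proved this for convex polynomial programming, and we borrow their plan of bounding a solution by a quadratic growth estimate. We are not aware of earlier versions of these results for general monotone polynomial mappings.

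Section 2 presents the method, and Section 3 proves its global convergence. Section 4 treats analytic and polynomial mappings, and Section 5 gives the polynomial-time result. Examples and conclusions follow in Sections 6 and 7.

Throughout, $\mathbf 1$ is the vector of ones and $E$ is the identity matrix. For $z=(s,t)$, put $Jz=(t,s)$ and $Q(z)=s^\top t$. Monotonicity means that $Q(z-\bar z)\ge0$ for all $z,\bar z\in\Gamma$.

## 2. A Smoothing Newton Method

For $p\in\mathbb R^{2n}$ and $\omega>0$, define $\Phi(p,\omega)\in\mathbb R^n$ by
$$\Phi_i(p,\omega)=p_i+p_{n+i}-\sqrt{(p_i-p_{n+i})^2+4\omega_i}.$$
For $\alpha>0$ and $v\in\mathbb R^{2n}$, let
$$H(z;\alpha,v,\omega)=\big(t-f(s),\ \Phi(z+v+\alpha Jz,\omega)\big).$$
Given $z=(s,t)$, we write $\hat z=(s,f(s))\in\Gamma$.

**Lemma 1.** *Let $0<\alpha\le1$, $\omega>0$, and $\|H(z;\alpha,v,\omega)\|\le\beta$. Then $\|z-\hat z\|\le\beta$, and $\hat z+v'+\alpha J\hat z\in K(\omega)$ for some $v'$ with $\|v'-v\|\le2\beta$.*

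*Proof.* Squaring shows that $\Phi(p,\omega)=2c$ if and only if $p-(c,c)\in K(\omega)$. Apply this to $p=z+v+\alpha Jz$, and take $v'=v+(E+\alpha J)(z-\hat z)-(c,c)$. Then $\|v'-v\|\le\sqrt2\|t-f(s)\|+\|\Phi\|/\sqrt2\le2\beta$. □

For $r=(\nu,y,z)\in\mathbb R_{++}\times\mathbb R^{2n}\times\mathbb R^{2n}$, define
$$G(r)=\begin{pmatrix}\nu\\ H(y;\nu,0,w+\nu\mathbf 1)\\ H\big(z;\nu^{1/3},\nu Jy,\tilde w(\nu,y)+\nu\mathbf 1\big)\end{pmatrix},\qquad \tilde w_i(\nu,y)=\frac{w_i}{1+\sqrt\nu\,(y_i^2+y_{n+i}^2)}.\tag{2}$$
The first two blocks form the mapping used in [4]. The auxiliary variable $y$ may diverge, and the last block makes use of this: $\nu Jy$ estimates $u^*$, while the growth of individual coordinates of $y$ switches off unattainable weights. The approximate solution is $z$.

**Proposition 1.** *Under Assumption 1, $G$ is continuously differentiable and $G'(r)$ is nonsingular for $\nu>0$.*

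*Proof.* Differentiability is clear. The Jacobian is block lower triangular. Its first diagonal block is $1$, and the other two have the form
$$\begin{pmatrix}-f'&E\\D_1&D_2\end{pmatrix}.$$
Here $D_1,D_2$ are positive diagonal matrices, because the derivatives of $\Phi_i$ in $p_i$ and $p_{n+i}$ are positive. A null vector $(ds,dt)$ satisfies $0\le ds^\top f'ds=-ds^\top D_2^{-1}D_1ds$, so it is zero. □

**Algorithm 1** (a smoothing Newton method).

*Step 0.* Choose $\delta,\sigma\in(0,1)$, $\eta\in[0,1)$, and $r^0=(\nu_0,y^0,z^0)$ with $0<\nu_0\le1$. Set $C_0=\|G(r^0)\|$, and choose $\rho>1$ with $C_0\le\rho\nu_0$. Put $e^0=(1,0,\dots,0)$ and $k=0$.

*Step 1.* Solve $G(r^k)+G'(r^k)dr^k=(C_k/\rho)e^0$ for $dr^k$.

*Step 2.* Let $\gamma_k$ be the largest $\gamma\in\{1,\delta,\delta^2,\dots\}$ with
$$\|G(r^k+\gamma dr^k)\|\le[1-\sigma(1-1/\rho)\gamma]C_k.$$

*Step 3.* Set $r^{k+1}=r^k+\gamma_kdr^k$, and choose $C_{k+1}$ with
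$$\|G(r^{k+1})\|\le C_{k+1}\le\eta C_k+(1-\eta)\|G(r^{k+1})\|.$$
Increase $k$ by one and return to Step 1.

Steps 1 and 2 are taken from [4]. Step 3 admits monotone and nonmonotone searches. It includes the mixed rule of [4] with memory $M$, for $\eta=1-1/(M+2)$.

**Lemma 2.** *Under Assumption 1, Algorithm 1 is well defined, and for all $k$,*
$$0<\nu_{k+1}\le\nu_k,\qquad\|G(r^k)\|\le C_k\le\rho\nu_k,\qquad C_{k+1}\le[1-(1-\eta)\sigma(1-1/\rho)\gamma_k]C_k.$$

*Proof.* Suppose that $\nu_k>0$ and that the middle inequalities hold at $k$. Step 1 is solvable by Proposition 1. For $\gamma\in[0,1]$, the first component of $r^k+\gamma dr^k$ is $(1-\gamma)\nu_k+\gamma C_k/\rho$, which lies in $[C_k/\rho,\nu_k]$. Moreover,
$$\|G(r^k+\gamma dr^k)\|\le[1-(1-1/\rho)\gamma]C_k+o(\gamma).\tag{3}$$
Since $C_k\ge\nu_k>0$, Step 2 terminates. Steps 2 and 3 give the last assertion, and then $\|G(r^{k+1})\|\le C_{k+1}\le C_k\le\rho\nu_{k+1}$. □

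## 3. Global Convergence of Algorithm 1

For $p\in K(\omega)$ and $\bar p\in K(\bar\omega)$, the arithmetic–geometric mean inequality gives $\langle p,J\bar p\rangle\ge2\sum_i\sqrt{\omega_i\bar\omega_i}$. Hence
$$Q(p-\bar p)=\mathbf 1^\top(\omega+\bar\omega)-\langle p,J\bar p\rangle\le\|\omega-\bar\omega\|_1.\tag{4}$$

**Lemma 3.** *Let Assumption 1 hold, and let $0<\alpha\le1$, $z,\bar z\in\Gamma$, and $U=v+\alpha Jz$. Suppose that $p=z+U\in K(\omega)$ and $\bar p=\bar z+\bar u\in K(\bar\omega)$. With $h=U-\bar u$ and $g=(v-\bar u)/\alpha$, we have*
$$\langle J(z-\bar z),h\rangle\le Q(p-\bar p)+\tfrac12\|h\|^2,\tag{5}$$
$$\langle U-v,h\rangle+\alpha\langle p,J\bar p\rangle\le\alpha\big[\mathbf 1^\top(\omega+\bar\omega)+\|\bar z\|\|h\|+\tfrac12\|h\|^2\big],\tag{6}$$
$$\langle J(z-\bar z),Jz+g\rangle\le\|\omega-\bar\omega\|_1/\alpha+\tfrac\alpha2\|Jz+g\|^2.\tag{7}$$
*Moreover, $U$ is bounded when $v$ and $\omega$ are bounded, uniformly in $\alpha$.*

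*Proof.* We have $Q(p-\bar p)=Q(z-\bar z)+\langle J(z-\bar z),h\rangle+Q(h)$, with $Q(z-\bar z)\ge0$ and $Q(h)\ge-\frac12\|h\|^2$. This proves (5). For (6), multiply (5) by $\alpha$, and use (4) and $\alpha Jz=U-v$. For (7), divide (5) by $\alpha$, and use (4) and $h=\alpha(Jz+g)$.

Finally, fix $\bar z\in\Gamma$ and take $\bar u=-\bar z$ in (6). This gives $\frac12\|h\|^2\le\mathbf 1^\top\omega+(2\|\bar z\|+\|v\|)\|h\|$, which bounds $U$. □

Write $z^k=(s^k,t^k)$, $u^k=\nu_kJy^k$, $\lambda_k=\nu_k^{1/3}$, and $\tilde w^k=\tilde w(\nu_k,y^k)$. By Lemmas 1 and 2, $\|y^k-\hat y^k\|$ and $\|z^k-\hat z^k\|$ are at most $\rho\nu_k$, and there are $v^k,\tilde v^k$ such that
$$p^k:=\hat y^k+U^k\in K(w+\nu_k\mathbf 1),\qquad U^k:=v^k+\nu_kJ\hat y^k,\qquad\|v^k\|\le2\rho\nu_k,\tag{8}$$
$$q^k:=\hat z^k+W^k\in K(\tilde w^k+\nu_k\mathbf 1),\qquad W^k:=\tilde v^k+\lambda_kJ\hat z^k,\qquad\|\tilde v^k-u^k\|\le2\rho\nu_k.\tag{9}$$
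In particular, $U^k,W^k\in D$ and $\|U^k-u^k\|\le3\rho\nu_k$.

**Lemma 4.** *Under Assumption 1, $\{U^k\}$ and $\{W^k\}$ are bounded, and $\nu_k\to0$.*

*Proof.* Lemma 3 applied to (8) bounds $U^k$, and hence $u^k$ and $\tilde v^k$. Since $0\le\tilde w^k\le w$, the same lemma applied to (9) bounds $W^k$. Thus $\nu_ky^k$ and $\lambda_kz^k$ are bounded.

Suppose that $\nu_k\ge\bar\nu>0$ for all $k$. Then $\{r^k\}$ is bounded, and so is $\{dr^k\}$ by Proposition 1. The segments $[r^k,r^k+dr^k]$ lie in a compact subset of $\{\nu\ge\bar\nu/\rho\}$, so the remainder in (3) is uniform in $k$. Since $C_k\ge\bar\nu$, we get $\inf_k\gamma_k>0$. Lemma 2 then gives $C_k\to0$, a contradiction. □

**Theorem 1.** *Let Assumption 1 hold.*

*(a) $\overline D$ has a unique shortest vector $u^*$, and $u^k\to u^*$ and $V(s^k)\to\inf V$. If $V$ has a minimizer, then $\|u^k-u^*\|=O(\sqrt{\nu_k})$.*

*(b) Every accumulation point of $\{z^k\}$ belongs to $\mathcal S$. In particular, $\|z^k\|\to\infty$ if $\mathcal S=\emptyset$.*

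*(c) If $\mathrm{WCP}(u^*,w)$ is solvable, and in particular if (1) is solvable, then $\{z^k\}$ converges to the unique least-norm point $z^*$ of $\mathcal S$.*

*(d) If (1) is solvable, then $\{y^k\}$ is bounded and its accumulation points solve (1). Otherwise, $\|y^k\|\to\infty$.*

*Proof.* (a) Fix $\bar u\in D$ and $\bar z\in\Gamma$ with $\bar p=\bar z+\bar u\ge0$. Apply (6) to (8) and let $k\to\infty$. Every accumulation point $U\in\overline D$ of $\{U^k\}$ satisfies
$$\langle U,\bar u-U\rangle\ge0,\tag{10}$$
for all $\bar u\in D$, and hence for all $\bar u\in\overline D$. Thus $\|\bar u\|^2\ge\|U\|^2+\|\bar u-U\|^2$ on $\overline D$. So $U$ is the unique shortest vector $u^*$, and both $U^k$ and $u^k$ tend to $u^*$.

Next apply (6) to (9). Since $\tilde v^k\to u^*$, every accumulation point $W$ of $\{W^k\}$ satisfies $\langle W-u^*,W-\bar u\rangle\le0$ for all $\bar u\in\overline D$. The choice $\bar u=u^*$ gives $W^k\to u^*$. As $\|u^*\|\le V(s^k)\le\|W^k\|$, we obtain $V(s^k)\to\inf V$.

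Now let $\bar z\in\mathcal F$ and $\bar p=\bar z+u^*$. By (10), $\langle U^k,U^k-u^*\rangle\ge\|U^k-u^*\|^2$. So (6), applied to (8), gives
$$\|U^k-u^*\|^2+\nu_k\langle p^k,J\bar p\rangle=O(\nu_k).\tag{11}$$
Both terms on the left are nonnegative, and the rate follows.

We record a consequence. For $i\in\mathcal I$, choose $\bar z$ with $\pi_i(\bar p)>0$. Then (11) bounds $p_i^k$ and $p_{n+i}^k$. Since $y^k-p^k$ is bounded, (2) yields
$$\tilde w_i^k=w_i+O(\sqrt{\nu_k})\qquad(i\in\mathcal I).\tag{12}$$

(b) Let $z^k\to z$ along a subsequence. Then $z\in\Gamma$ and $q^k\to z+u^*$ along it, so $z\in\mathcal F$. By (9) and (12), $\pi_i(z+u^*)=w_i$ for $i\in\mathcal I$. For $i\notin\mathcal I$, this product vanishes by the definition of $\mathcal I$. Hence $z\in\mathcal S$.

(c) We prove convergence under the more general condition
$$\mathcal S\ne\emptyset,\qquad\tilde w_i^k=O(\sqrt{\nu_k})\quad(i\notin\mathcal I).\tag{13}$$
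It holds in case (c), where $w_i=0$ for $i\notin\mathcal I$.

By (a), (12), and (13), both $\|\tilde v^k-u^*\|$ and $\|\tilde w^k+\nu_k\mathbf 1-w^*\|_1$ are $O(\sqrt{\nu_k})=o(\lambda_k)$. Fix $\bar z\in\mathcal S$ and apply (7) to (9). With $g^k=(\tilde v^k-u^*)/\lambda_k\to0$, we get
$$\langle J(\hat z^k-\bar z),J\hat z^k+g^k\rangle\le o(1)+\tfrac{\lambda_k}2\|J\hat z^k+g^k\|^2.$$
Thus $\{z^k\}$ is bounded. Each accumulation point $z$ lies in $\mathcal S$ by (b), and satisfies $\langle z-\bar z,z\rangle\le0$ for all $\bar z\in\mathcal S$. As in (a), it is the unique least-norm point of $\mathcal S$.

(d) If $\bar z$ solves (1), apply (7) to (8) with $\bar u=0$. Here $\|g\|\le2\rho$ and $\|\omega-\bar\omega\|_1/\alpha=n$, so $\{y^k\}$ is bounded. Conversely, along any convergent subsequence of $\{y^k\}$ we have $U^k\to0$, and (8) shows that the limit solves (1). □

The statements about $y^k$ and $u^k$ do not use the last block of $G$. They therefore also hold for the unmodified algorithm of [4] with $\nu_0\le1$, and the first half of (d) is the theorem proved there. For $w=0$, parts (b) and (c) show that $\{z^k\}$ converges if and only if the corrected problem is solvable.

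## 4. Convergence for Analytic and Polynomial Mappings

Let $A$ be the affine hull of $\Gamma$. If $f$ is polynomial, the linear independence of monomials gives
$$A=\{(s,f(0)+f'(0)s+c):s\in\mathbb R^n,\ c\in\mathcal C\},\tag{14}$$
where $\mathcal C$ is spanned by the coefficient vectors of the monomials of degree at least two.

**Lemma 5.** *Let $f$ be monotone and $d\in\mathbb R^n$. Suppose that either*

*(i) $f$ is polynomial and $d^\top f(\tau d)$ is bounded above for $\tau\in\mathbb R$; or*

*(ii) $f$ is analytic and $\Gamma$ contains a ray with direction $(d,e)$, where $d^\top e=0$.*

*Then $s\mapsto d^\top f(s)$ is affine on $\mathbb R^n$.*

*Proof.* We first show that $f(s^0+\tau d)=f(s^0)+\tau e$ for all $\tau\in\mathbb R$, for some $s^0$ and $e$ with $d^\top e=0$. In case (ii), this follows by analytic continuation.

In case (i), put $\psi(\tau)=f(\tau d)$. The polynomial $d^\top\psi$ is nondecreasing and bounded above, so it is constant. For every $s$, monotonicity gives
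$$0\le(\psi(\tau)-f(s))^\top(\tau d-s)=\tau d^\top(f(0)-f(s))-s^\top\psi(\tau)+s^\top f(s).$$
If $\psi$ had degree at least two, taking $s$ to be its leading coefficient would send the right side to $-\infty$ as $\tau\to+\infty$. So $\psi$ is affine, and the claim holds with $s^0=0$.

For any $s$, the function $\tau\mapsto(f(s^0)+\tau e-f(s))^\top(s^0+\tau d-s)$ is now affine and nonnegative. Its slope must vanish, which means that $d^\top f(s)=d^\top f(s^0)+e^\top(s^0-s)$. □

**Theorem 2.** *Let $f$ be monotone on $\mathbb R^n$. Suppose that $f$ is polynomial, or that $f$ is analytic and $\Gamma\cap\mathbb R^{2n}_+\ne\emptyset$. Then (1) is solvable if and only if there is a point $\bar p\in A$ with*
$$\bar p\ge0,\qquad\pi_i(\bar p)>0\ \text{ whenever }w_i>0.\tag{15}$$

*Proof.* Necessity is clear. Suppose that $\bar p$ exists but (1) is unsolvable, and run Algorithm 1. By Theorem 1(d), $\|\hat y^k\|\to\infty$. Pass to a subsequence with $\hat y^k/\|\hat y^k\|\to\xi=(d,e)$. Since $U^k$ is bounded, $p^k/\|\hat y^k\|\to\xi$ as well. Hence $\xi\ge0$ and $d^\top e=0$. Define $\ell(z)=\langle J\xi,z\rangle=e^\top s+d^\top t$.

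*Part 1. $\ell\le0$ on $\Gamma$.* For $\bar z\in\Gamma$, inequality (5) with $\bar u=-\bar z$ shows that $\langle J(\hat y^k-\bar z),U^k+\bar z\rangle$ is bounded above. Also,
$$\langle J\hat y^k,U^k\rangle\ge\nu_k\|\hat y^k\|^2-\|v^k\|\|\hat y^k\|\ge-\rho^2.$$
So $\langle J\hat y^k,\bar z\rangle$ is bounded above. Dividing by $\|\hat y^k\|$ gives $\ell(\bar z)\le0$.

*Part 2. $\ell=0$ on $A$.* If $f$ is polynomial, then $d^\top f(\tau d)=\ell(\tau d,f(\tau d))\le0$, so Lemma 5(i) applies.

In the analytic case, take a nonnegative $z'\in\Gamma$. Then $\ell(z')\ge0$, so for $\tau\ge0$ and $z\in\Gamma$,
$$Q(z'+\tau\xi-z)=Q(z'-z)+\tau(\ell(z')-\ell(z))\ge0.$$
A continuous monotone mapping on $\mathbb R^n$ is maximal monotone [19]. Hence $z'+\tau\xi\in\Gamma$, and Lemma 5(ii) applies.

In both cases, $s\mapsto\ell(s,f(s))$ is affine and nonpositive, and therefore constant. So $\ell$ is a nonpositive constant on $A$. Since $\ell(\bar p)\ge0$, the constant is zero.

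*Part 3. A contradiction.* Suppose that $\xi_j>0$, and let $j'$ be the other index of the pair $\{i,n+i\}$ containing $j$. From $\ell(\bar p)=0$ we get $\bar p_{j'}=0$, so $w_i=0$ by (15). Thus $p_j^kp_{j'}^k=\nu_k$. Since $p_j^k\to\infty$, we have $p_{j'}^k=o(\nu_k)$. Summing over these $j$ gives $\ell(p^k)=o(\nu_k)$.

On the other hand, $\ell(\hat y^k)=0$, so (8) gives
$$\ell(p^k)/\nu_k=\langle\xi,\hat y^k\rangle+O(1)\to\infty.$$
This contradiction completes the proof. □

For $u=(a,b)$, the set $\Gamma+u$ is the graph of the monotone mapping $x\mapsto f(x-a)+b$. Theorem 2 therefore applies to shifted problems too.

**Theorem 3.** *Let $f$ be monotone on $\mathbb R^n$.*

*(a) If $f$ is analytic, then $\{z^k\}$ converges if and only if $V$ has a minimizer. In that case $\mathcal S\ne\emptyset$, and the limit is the least-norm point $z^*$ of $\mathcal S$.*

*(b) If $f$ is polynomial, then $D=\mathbb R^{2n}_+-A$ and $V$ has a minimizer. Hence $z^k\to z^*$ for every $w\ge0$ and every starting point.*

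*Proof.* (a) Necessity follows from Theorem 1(b). Conversely, suppose that $\mathcal F\ne\emptyset$, and consider the nonempty polyhedron
$$P=(A+u^*)\cap\mathbb R^{2n}_+.$$
Let $\mathcal I'$ be the set of $i$ with $\pi_i(p)>0$ for some $p\in P$. Clearly $\mathcal I\subset\mathcal I'$. Averaging gives one point $\bar p\in P$ with $\pi_i(\bar p)>0$ for all $i\in\mathcal I'$. By Theorem 2, $\mathrm{WCP}(u^*,\omega)$ is solvable for every $\omega\ge0$ supported in $\mathcal I'$. Hence $\mathcal I=\mathcal I'$ and $\mathcal S\ne\emptyset$.

It remains to verify the estimate in (13) for $i\notin\mathcal I$ with $w_i>0$. Hoffman's bound [20] provides a constant $\kappa$ with $\operatorname{dist}(p,P)\le\kappa\operatorname{dist}(p,A+u^*)$ for all $p\ge0$. By (8) and (11),
$$\operatorname{dist}(p^k,P)\le\kappa\|U^k-u^*\|=O(\sqrt{\nu_k}).$$
Since $\pi_i$ vanishes on $P$, the smaller of $p_i^k$ and $p_{n+i}^k$ is $O(\sqrt{\nu_k})$. Their product exceeds $w_i$, so the larger is at least a positive multiple of $\nu_k^{-1/2}$. As $y^k-p^k$ is bounded, (2) gives $\tilde w_i^k=O(\sqrt{\nu_k})$. Thus (13) holds, and $z^k\to z^*$.

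(b) The inclusion $D\subset\mathbb R^{2n}_+-A$ is clear. If $u\in\mathbb R^{2n}_+-A$, then Theorem 2 shows that $\mathrm{WCP}(u,0)$ is solvable, so $u\in D$. Thus $D$ is a polyhedron and is closed. Hence $u^*\in D$, and (a) applies. □

## 5. Size of the Limit and Polynomial-Time Solvability

In this section $f$ is a monotone polynomial mapping of degree at most $m\ge1$, and all data are rational. The input lists $w$ and the monomials of $f$, with exponents in unary, and has length $L\ge\max\{m,n\}$. Monotonicity is assumed and is not tested. Each occurrence of "poly" denotes a universal polynomial.

In the convex case [18], a growth estimate comes from the Hessian at one suitable point. This fails for monotone mappings. For $f(s)=(s_1-s_2^2,s_2^3/3)$, the form $h^\top f'(s)h=(h_1-s_2h_2)^2$ is degenerate at every $s$, and its kernel varies. We therefore average over a cube.

**Theorem 4.** *In this setting, the following statements hold.*

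*(a) One linear program of polynomial size decides whether (1) is solvable. The vectors $u^*$ and $w^*$ are rational and computable in polynomial time.*

*(b) The limit of Algorithm 1 satisfies $\|z^*\|\le2^{\operatorname{poly}(L)}$.*

*(c) For rational $\varepsilon\in(0,1)$, one can compute rational $s$ and $p>0$ with*
$$\|(s,f(s))+u^*-p\|\le\varepsilon,\qquad\|\pi(p)-w^*\|\le\varepsilon$$
*in $\operatorname{poly}(L,\log(1/\varepsilon))$ bit operations.*

*Proof.* (a) Maximize $\tau\le1$ over $p\in A$, $p\ge0$, subject to $p_i,p_{n+i}\ge\tau$ whenever $w_i>0$. By (14) and Theorem 2, (1) is solvable exactly when this program is feasible and has a positive value.

By Theorem 3(b), $u^*$ solves a convex quadratic program, so it is computable exactly in polynomial time [21]. Linear programs over $P$ then give $\mathcal I$, together with a point $\bar p\in P$ of polynomial bit size such that $\pi_i(\bar p)>0$ for all $i\in\mathcal I$.

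(b) Write $\bar p-u^*=(\bar s,\bar t)\in A$. Below, $R$ denotes various bounds of the form $2^{\operatorname{poly}(L)}$. Let $x$ be uniformly distributed on $\bar s+[-1,1]^n$, and put
$$B=\tfrac12\mathbb E[f'(x)+f'(x)^\top],\qquad N=\ker B.$$
Let $\Pi$ be the orthogonal projector onto $N^\perp$. The matrix $B$ is positive semidefinite. Integrating monomials shows that it is rational of polynomial bit size. Its nonzero eigenvalues are therefore at least $1/R$.

*Part 1. The directions in $N$.* If $d\in N$, the nonnegative polynomial $d^\top f'(\cdot)d$ has mean zero on the cube, so it vanishes identically. By Lemma 5(i), $d^\top f$ is affine. Hence $d\perp\mathcal C$, and $f'(s)^\top d$ is constant. Positive semidefiniteness gives $f'(s)d=-f'(s)^\top d$. Thus
$$\mathcal C\subset N^\perp,\qquad f(s+d)=f(s)+f'(0)d\quad(d\in N).\tag{16}$$

*Part 2. Growth across $N$.* Let $\chi\ge0$ be a polynomial of degree at most $m$ on $[0,1]$. Markov's inequality $|\chi'|\le2m^2\max\chi$ implies $\int_0^1\chi\ge\max\chi/(4m^2)$. Apply this to $\chi(\tau)=(s-x)^\top f'(x+\tau(s-x))(s-x)$. With $h=s-\bar s$, we obtain
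$$(f(s)-f(x))^\top(s-x)\ge\frac{(s-x)^\top f'(x)(s-x)}{4m^2}\ge\frac{h^\top f'(x)h}{8m^2}-R,$$
where the last step uses the positive semidefiniteness of $f'(x)$. Since $\mathbb Ex=\bar s$, taking expectations gives
$$(f(s)-\mathbb Ef(x))^\top h\ge\frac{h^\top Bh}{8m^2}-R.$$
Both $(\bar s,\mathbb Ef(x))$ and $(\bar s,\bar t)$ lie in $A$. So $\bar t-\mathbb Ef(x)$ belongs to $\mathcal C\subset N^\perp$, and its norm is at most $R$. It follows that
$$(f(s)-\bar t)^\top h\ge\|\Pi h\|^2/R-R\|\Pi h\|-R.\tag{17}$$

*Part 3. A small solution.* Take $z^\circ=(s^\circ,t^\circ)\in\mathcal S$ and put $p^\circ=z^\circ+u^*$. At $s=s^\circ$, the left side of (17) is $Q(p^\circ-\bar p)$. By (4), it is at most $R-\langle p^\circ,J\bar p\rangle$. Therefore $\|\Pi s^\circ\|\le R$ and $\langle p^\circ,J\bar p\rangle\le R$. In particular, $p_i^\circ,p_{n+i}^\circ\le R$ for $i\in\mathcal I$.

The point $\zeta=(\Pi s^\circ,f(\Pi s^\circ))$ has norm at most $R$. For $d\in N$, put $p(d)=\zeta+u^*+(d,f'(0)d)$. By (16), $p(d)-u^*\in\Gamma$. Consider the linear system
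$$Bd=0,\qquad p(d)\ge0,\qquad p_j(d)=p_j^\circ\ \ (j\in\mathcal J),$$
where $\mathcal J$ contains both indices $i,n+i$ for each $i\in\mathcal I$, and every $j$ with $p_j^\circ=0$. The vector $d=s^\circ-\Pi s^\circ$ solves this system, and every solution gives $p(d)-u^*\in\mathcal S$.

The coefficient matrix is rational of polynomial bit size, and the real right-hand side has norm at most $R$. Cramer's rule on a minimal face gives a solution with $\|d\|\le R$. Thus $\mathcal S$ contains a point of norm at most $R$, which proves (b).

(c) Write $u^*=(a,b)$, $g(x)=f(x-a)+b$, and $x^*=s^*+a$, where $z^*=(s^*,t^*)$. For $0<\mu\le1$ and $x>0$, define
$$F_i(x)=g_i(x)+\mu x_i-(w_i^*+\mu)/x_i.$$
This is the sum of a continuous $\mu$-strongly monotone mapping on $\mathbb R^n$ and the subdifferential of a closed convex function. It therefore has a zero $x^\mu$ [19].

By (4), $(x^\mu-x^*)^\top(g(x^\mu)+\mu x^\mu-g(x^*))\le n\mu$, so $(x^\mu-x^*)^\top x^\mu\le n$. By (b), we can fix $R=2^{\operatorname{poly}(L)}$, independently of $\mu$, that bounds both $\|x^\mu\|$ and $\|g(x^\mu)+\mu x^\mu\|$. Then $x^\mu\in[\mu/R,R]^n$.

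We may assume that $\varepsilon$ is a power of $1/2$. Take $\mu=\varepsilon/(4nR)$ and $X=[\mu/(2R),2R]^n$. On $X$, the mapping $F$ has a Lipschitz constant $\Lambda=2^{\operatorname{poly}(L)}/\mu^2$. Let $\mathcal B\subset X$ be the ball about $x^\mu$ of radius
$$\varrho=\min\{\mu/(2R),\ \mu\varepsilon/(2\Lambda^2)\}.$$
A point outside $X$ is separated from $\mathcal B$ by a facet of $X$. If $x\in X$ and $\|F(x)\|>\varepsilon/2$, then
$$F(x)^\top(x-x^\mu)\ge\mu\|x-x^\mu\|^2\ge\mu\|F(x)\|^2/\Lambda^2>\varrho\|F(x)\|,$$
so the rational vector $F(x)$ separates $x$ from $\mathcal B$.

Run the central-cut ellipsoid method [22, Theorem 3.2.1] with these cuts. If all its queries are answered by cuts, it produces an ellipsoid containing $\mathcal B$ of any prescribed volume, in time polynomial in $L$, $\log(1/\varepsilon)$, and the encoding length of that volume. Prescribe a volume smaller than that of $\mathcal B$. The method must then query some $x\in X$ with $\|F(x)\|\le\varepsilon/2$.

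Return $s=x-a$ and $p=\big(x,((w_i^*+\mu)/x_i)_i\big)$. The two residuals are at most $\varepsilon/2+2\sqrt n\,\mu R\le\varepsilon$ and $\sqrt n\,\mu\le\varepsilon$. □

## 6. Examples

The following examples are computed exactly.

**Example 1** (constraints and weights are both corrected). Let
$$f(s)=\big(s_2-(s_3-s_1)^3,\ -s_1-2,\ (s_3-s_1)^3\big),\qquad w=(1,1,8).$$
This mapping is a convex gradient plus a skew-symmetric affine mapping, so it is monotone. The constraints $s_1\ge0$ and $-s_1-2\ge0$ conflict. The violation is least exactly when $s_1=-1$, $s_3\ge0$, and $s_2\ge(s_3+1)^3$. Hence $u^*=((1,0,0),(0,1,0))$ and $w^*=(0,0,8)$. The iterates of [4] diverge, whereas Algorithm 1 gives $s^k\to(-1,8,1)$.

**Example 2** (polynomial cannot be replaced by analytic in Theorem 3(b)). For $n=1$ and $f(s)=-e^{-s}$, the infimum of $V$ is $0$ and is not attained. Since $A=\mathbb R^2$, this also shows that the analytic case of Theorem 2 needs its feasibility hypothesis.

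**Example 3** (analytic cannot be replaced by $C^\infty$ in Theorems 2 and 3(a)). Let $\theta\in C^\infty(\mathbb R)$ be convex, zero on $(-\infty,0]$, and positive elsewhere. Let $f$ be the gradient of the convex function
$$s_1+\theta\Big(\sqrt{(s_1-1)^2+s_2^2}-s_2\Big),$$
which is $C^\infty$ because all derivatives of $\theta$ vanish at $0$. We have $f_2<0$ except on the ray $s_1=1$, $s_2\ge0$, where $f=(1,0)$. So the problem is feasible, but $s_1t_1=1$ at every feasible point. For $w=0$, both (1) and the corrected problem are unsolvable.

## 7. Conclusions

We have removed the solvability assumption from the global convergence theory of the smoothing Newton method for monotone WCPs. For continuously differentiable mappings, the iterates minimize the violation in the limit and can accumulate only at solutions of the nearest solvable problem. For polynomial mappings, that problem always exists and the whole sequence converges to its least-norm solution.

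We have proved no convergence rate in $k$ for Algorithm 1, and we report no numerical experiments. The polynomial bound in Theorem 4(c) is attained by the ellipsoid method. Whether a smoothing Newton method can match it is a question for future work.
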